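# Efficient Universal Tests for IID Randomness and Optimal Proof Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Universal tests for randomness give ideal measures of confidence, but they are non-computable. We ask whether there is a best *efficient* test: one that matches every other test to within a constant factor in the significance level, in time polynomial in that test's running time, the size of the data and the inverse level. For the exchangeability model there is. For the iid model we prove, under the derandomization hypothesis prBPP = prP, that such a test exists if and only if there is a p-optimal propositional proof system. We also prove, with no unproved hypothesis, that the permutation test has a polynomial-time analogue for the iid model if and only if NP ⊆ BPP. Both equivalences hold even for examples of logarithmic length. The first extends to prediction with labels of unrestricted length, whereas for a fixed finite label set an efficient universal predictor exists.

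## 1 INTRODUCTION

The iid assumption and the assumption of exchangeability are often used interchangeably, but for finite data sequences their roles differ:

- the iid assumption is the one machine learning usually makes, and it is the stronger one, since a data set can contradict it regardless of its order;
- exchangeability is the one for which we have a general method, since any statistic becomes a valid test when compared with its values on permuted data (see Tibshirani et al [19], 2026, for a recent account).

Vovk et al [22] (1999) defined ideal confidence and credibility through the universal test for the iid model, and proposed to look for practicable approximations to it. They split the randomness deficiency of a sequence into its permutation deficiency and the deficiency of its *configuration*, the bag of its elements. The second term can be linear in the length of the sequence, but their approximations captured only the first. They asked for easily computable and natural bounds that go further.

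In this paper we ask how far such a programme can be taken. Is there a best efficient test for the iid model, or a general method of producing such tests? Our main contribution is to show that the first question is equivalent, given derandomization, to a central problem of proof complexity. The results are as follows.

- Every Boolean formula can be turned into an efficiently samplable exchangeable distribution of $n$ examples. If the formula is satisfiable, this distribution is a mixture of iid distributions. Otherwise it is almost concentrated on an easily recognized set of configurations whose iid probability is at most $n!/n^n$, the smallest possible value (Theorem 2).
- A polynomial-time method that makes every critical region valid under the iid assumption, and preserves the regions already valid with a constant factor to spare, exists if and only if NP ⊆ BPP (Theorem 3).
- If prBPP = prP, a best efficient iid test exists if and only if a p-optimal propositional proof system does (Theorem 4). Such proof systems, introduced by Krajíček and Pudlák [13] (1989), are widely conjectured not to exist. In that case no computably enumerable family of iid tests detects, in polynomial time, all the alternatives that polynomial-time iid tests can detect.

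Sections 5 and 6 treat short examples and prediction.

There have been two approaches to the question of [22]. Nouretdinov et al [17] (2003) and Vovk [21] (2025) showed that the configuration is of little help in excluding false labels, when there are few labels or on average over labels; Vovk [20] (2025) found predictors that gain a bounded factor. Hutter [8] (2022) constructed tests of the iid assumption from the multiplicities of the examples. These papers do not address the existence of a best efficient test.

It is also known that maximizing the iid probability of a set is as hard as finding cliques (Motzkin and Straus [16], 1965), and that deciding exactly whether a distribution of two examples is an iid mixture is NP-hard (Dickinson and Gijben [4], 2014; see Mai [15], 2020). Such facts do not by themselves limit tests, which see a single data sequence (cf Remark 1).

Our main technical tool comes from cryptography. It combines secret sharing (Shamir [18], 1979), bivariate sharing polynomials (Ben-Or et al [1], 1988), and the idea of Ishai et al [10] (2007) of proving a statement by opening some views of an imagined multiparty computation. Here iid sampling decides which views are opened, much as a noisy channel does in Garg et al [6] (2015).

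## 2 EFFICIENT TESTS FOR RANDOMNESS

A data sequence of *format* $(n,m)$ is an element $z=(z_1,\dots,z_n)$ of $Z^n$, where $Z=\{0,1\}^m$. We put $|z|=nm$; algorithms are always told the format. The *iid model* consists of the distributions $P^n$, and the *exchangeability model* of all permutation-invariant distributions on $Z^n$. For $T\subseteq Z^n$ we write
$$u(T)=\max_P P^n(T).$$
Sets are given to algorithms as Boolean circuits. Randomized algorithms may draw uniformly random integers, which coin tossing simulates with exponentially small error. Logarithms are binary.

A *test* for a model is a randomized algorithm with input $(z,k)$, where $k$ is a positive integer, that has the following property. For every format, every $k$, and $z$ drawn from any distribution in the model, the algorithm halts with probability at most $1/k$.

Intuitively, halting means rejection at significance level $1/k$. Every p-value function in the sense of [22] gives a test: halt on discovering that the p-value is below $1/k$. Every exchangeability test is an iid test.

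We say that a test $A$ for a model is *polynomially universal* if for every test $B$ for that model there are a positive integer $C$ and a polynomial $p$ such that, for all $z$, $k$ and $t$,
$$
\begin{aligned}
&\Pr\{B(z,Ck)\text{ halts within }t\text{ steps}\}\ge0.9\\
&\qquad\Longrightarrow\quad
\Pr\{A(z,k)\text{ halts within }p(|z|+k+t)\text{ steps}\}\ge0.8 .
\end{aligned}
\tag{1}
$$
The constant $C$ corresponds to the additive constant in the definition of randomness deficiency. Time polynomial in $k$ is appropriate for the levels used in prediction, which are of order $1/n$ or larger.

We number all programs $j=1,2,\dots$. When threads are run *in parallel*, thread $j$ gets a fraction $2^{-j}$ of the steps.

The next result combines Monte Carlo permutation tests (Dwass [5], 1957) with universal search (Levin [14], 1973). Hirsch and Itsykson [7] (2010) proved an analogous result for a single samplable null distribution.

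**Theorem 1** *There is a polynomially universal test for the exchangeability model.*

*Proof.* Thread $j$ takes $z$ and $2^jk-1$ independent random permutations of $z$. It runs program $j$ on these sequences in lockstep, with second argument $10\cdot2^jk$ and independent coins. It halts if the copy working on $z$ halts strictly before all the others. The test $A$ runs the threads in parallel and halts when one of them does.

Under an exchangeable distribution the $2^jk$ copies are exchangeable, so thread $j$ halts with probability at most $1/(2^jk)$. Summing over $j$ shows that $A$ is a test.

Suppose program $j$ is a test. A random permutation of a fixed $z$ has an exchangeable distribution, so each permuted copy halts with probability at most $1/(10\cdot2^jk)$. With probability at least $0.9$ none of them halts. This gives (1) with $C=10\cdot2^j$. ∎

The feature of permutation tests used in this proof deserves a name. A *wrapper* for a model is a randomized algorithm that receives a set $T$, a sequence $z$ and an integer $k$, runs in time polynomial in $k$ and the sizes of $T$ and $z$, and satisfies:

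1. for every $T$ and $k$, it rejects with probability at most $1/k$ under each distribution in the model;
2. for some constant $C$, it rejects each $z\in T$ with probability at least $0.8$, provided $T$ has probability at most $1/(Ck)$ under each distribution in the model.

The exchangeability model has a wrapper: reject if $z\in T$ and none of $k-1$ random permutations of $z$ is in $T$.

**Remark 1** A wrapper need not find out whether $T$ is a valid critical region. That problem is NP-hard for both models: let $T$ consist of the sequences all of whose elements satisfy a given formula. To rule out a wrapper we need *data* that are easy to generate and whose compatibility with the model is hard to decide.

We will use the following standard observation (cf Diaconis and Freedman [3], 1980). Let $P_\zeta$ denote the empirical distribution of a sequence $\zeta$.

**Lemma 1** *For every $g:Z^n\to[0,1]$ and every $P$ there is $\zeta\in Z^{n^2}$ such that $\int g\,dP_\zeta^n\ge\frac12\int g\,dP^n$.*

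*Proof.* Draw $\zeta$ from $P^{n^2}$ and choose $n$ of its positions with replacement. With probability at least $1/2$ the positions are distinct, and then the chosen elements have distribution $P^n$. So the inequality holds on average over $\zeta$. ∎

## 3 CONFIGURATIONS AND SATISFIABILITY

From now on a *formula* is a Boolean formula in 3-CNF.

**Theorem 2** *Given a formula $\phi$ and $n\ge2$, one can construct, in time polynomial in $|\phi|+n$, a format $(n,m)$, a polynomial-time sampler for a distribution $R$ on $Z^n$, and a permutation-invariant set $T\subseteq Z^n$ such that:*

1. *$R$ is exchangeable and $R(T)\ge1-1/n$;*
2. *if $\phi$ is satisfiable, $R$ is a mixture of iid distributions;*
3. *if $\phi$ is unsatisfiable, $u(T)\le n!/n^n$.*

Intuitively, each example is a share of a satisfying assignment. Any $n$ shares can be forged, but $n+1$ mutually consistent shares reveal an assignment. An iid source that often produces $n$ distinct consistent shares must have more than $n$ of them available.

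Let $F$ be the field with $q$ elements, where $q$ is the least prime exceeding $n^3$, and let $F^*=F\setminus\{0\}$. We first express $\phi$ by quadratic equations over $F$. For each variable $w_i$ write $w_i^2-w_i=0$. For each clause, let $l_1,l_2,l_3$ be the indicators that its literals are false, each of the form $w_i$ or $1-w_i$. Introduce a new variable $v$ for the clause and write $v-l_1l_2=0$ and $vl_3=0$. The resulting system is solvable if and only if $\phi$ is satisfiable. It can be written as
$$\beta(w,w)=0,\qquad w\in F^r,$$
where $\beta:F^r\times F^r\to F^{r'}$ is affine in each argument.

A *share* is a tuple $(a,w,f,g)$, where $a\in F^*$ is its *point*, $w\in F^r$, and $f,g$ are polynomials of degree at most $n$ with coefficients in $F^{r'}$ and $f(0)=g(0)=0$. We encode shares as strings of a common length $m$. A family of shares $(a_i,w_i,f_i,g_i)$ is *consistent* if its points are distinct and
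$$\beta(w_i,w_j)=f_i(a_j)+g_j(a_i)\tag{2}$$
for all $i,j$, including $i=j$.

**Lemma 2**

1. *If there is a consistent family of $n+1$ shares, $\phi$ is satisfiable.*
2. *There is a polynomial-time randomized algorithm, the simulator, that for any $n$-element set $D\subseteq F^*$ outputs a consistent family whose set of points is $D$.*
3. *If $\phi$ is satisfiable, there is a random consistent family with set of points $F^*$ whose restriction to each $n$-element set $D$ is distributed as the simulator's output.*

*Proof.* 1. Let $\lambda_1,\dots,\lambda_{n+1}$ be the Lagrange coefficients, so that $\sum_i\lambda_ih(a_i)=h(0)$ for every polynomial $h$ of degree at most $n$. In particular, $\sum_i\lambda_i=1$. Put $w=\sum_i\lambda_iw_i$. Since $\beta$ is affine in each argument, (2) gives
$$\beta(w,w)=\sum_{i,j}\lambda_i\lambda_j\beta(w_i,w_j)=\sum_i\lambda_if_i(0)+\sum_j\lambda_jg_j(0)=0 .$$

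2\. The simulator draws independent uniform vectors $w_a\in F^r$ and $c_{ab}\in F^{r'}$ for $a,b\in D$. It defines $f_a$ and $g_b$ by interpolation from
$$f_a(0)=g_b(0)=0,\qquad f_a(b)=c_{ab},\qquad g_b(a)=\beta(w_a,w_b)-c_{ab}.\tag{3}$$
The shares $(a,w_a,f_a,g_a)$, $a\in D$, satisfy (2).

3\. Let $\beta(w^*,w^*)=0$. Choose a uniformly random polynomial $W$ of degree at most $n$, with coefficients in $F^r$, subject to $W(0)=w^*$. The polynomial
$$M(X,Y)=\beta(W(X),W(Y))$$
has degree at most $n$ in each variable, and $M(0,0)=0$. Choose a uniformly random polynomial $U(X,Y)$ with the same degree bounds, subject to
$$U(X,0)=0,\qquad U(0,Y)=M(0,Y).\tag{4}$$
These conditions are compatible because $M(0,0)=0$. The share at the point $a$ is defined by
$$w_a=W(a),\qquad f_a(Y)=U(a,Y),\qquad g_a(X)=M(X,a)-U(X,a).$$
By (4), $f_a(0)=g_a(0)=0$. Also $f_a(b)+g_b(a)=M(a,b)$, which is (2).

Fix $D$. The values $W(a)$, $a\in D$, are independent and uniform. The polynomial $U$ is freely determined by its values on the grid $(D\cup\{0\})^2$, and (4) prescribes exactly the values at the grid points with a zero coordinate. Hence, given $W$, the values $c_{ab}=U(a,b)$, $a,b\in D$, are independent and uniform. The shares at $D$ are obtained from these values by (3), as in the simulator. ∎

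*Proof of Theorem 2.* Let $T$ be the set of consistent sequences of $n$ shares. To sample from $R$, draw $a_1,\dots,a_n$ independently and uniformly from $F^*$. Complete $\{a_1,\dots,a_n\}$ to an $n$-element set $D$ by adding the smallest unused points, run the simulator, and let $z_i$ be the share at $a_i$.

This distribution is exchangeable. Its output is in $T$ unless two points coincide, which has probability at most $\binom n2/n^3<1/n$. This proves item 1.

If $\phi$ is satisfiable, let $P$ be the uniform distribution on the random family of Lemma 2. Conditionally on the points drawn, a sample from $P^n$, averaged over the family, has the same distribution as a sample from $R$. So $R$ is the expectation of $P^n$, which proves item 2.

For item 3 we use Zykov's symmetrization [23] (1949). Among the maximizers of $P^n(T)$ choose one with the smallest support. Suppose two strings in its support do not form a consistent pair. No sequence in $T$ contains both of them or contains either twice. So $P^n(T)$ changes affinely when mass is moved from one to the other, and one of them can be removed without decreasing $P^n(T)$. This contradicts minimality.

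Thus any two strings in the support form a consistent pair. By Lemma 2, the support has at most $n$ elements. Sequences in $T$ have distinct elements, so the inequality of arithmetic and geometric means gives $P^n(T)\le n!/n^n$. ∎

**Remark 2** The gap in Theorem 2 cannot be widened, since every configuration of size $n$ has probability at least $n!/n^n$ under its own empirical distribution. In terms of the Martin-Löf deficiencies of [22], conditional on $\phi$, a sample from $R$ always has permutation deficiency bounded in probability. So is its iid deficiency when $\phi$ is satisfiable. Otherwise, with probability at least $1-1/n$, the deficiency of its configuration equals $n\log e-\frac12\log n$ to within an additive constant. This is the extreme value in Theorem 4 of [22].

Most of our arguments need less than Theorem 2. A *reduction* constructs from a formula $\phi$ and a positive integer $s$, in time polynomial in $|\phi|+s$, a polynomial-time sampler for an exchangeable distribution $R_{\phi,s}$ and a set $T_{\phi,s}$ such that:

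- $R_{\phi,s}(T_{\phi,s})\ge0.99$;
- if $\phi$ is satisfiable, $R_{\phi,s}$ is within total variation distance $0.01$ of a mixture of iid distributions;
- if $\phi$ is unsatisfiable, $u(T_{\phi,s})\le2^{-s}$.

Since $n!/n^n\le2^{1-n}$, Theorem 2 with $n=s+100$ gives a reduction.

## 4 UNIVERSALITY IN THE IID CASE

### 4.1 WRAPPERS

Besides ordinary wrappers we consider *wrappers with hints*, which receive an additional string of polynomial length. Item 1 of the definition must hold for every hint. Item 2 need only hold for some hint, which may depend on $T$ and $k$ but not on $z$. A hint could be a proof that $u(T)$ is small, or the description of a better statistic.

**Theorem 3** *The iid model has a wrapper if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$. If it has a wrapper with hints, then $\mathrm{coNP}\subseteq\mathrm{MA}$.*

The last inclusion would collapse the polynomial hierarchy (Boppana et al [2], 1987).

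*Proof.* Given a wrapper with constant $C$, fix $s$ with $2^s\ge4C$. On input $\phi$, draw $z$ from $R_{\phi,s}$ and run the wrapper on $T_{\phi,s}$, $z$ and $k=4$. It rejects with probability at most $0.26$ if $\phi$ is satisfiable, and at least $0.79$ if not. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. If the wrapper takes a hint, the same procedure is a Merlin–Arthur protocol for unsatisfiability, with Merlin supplying the hint.

Conversely, let $\mathrm{NP}\subseteq\mathrm{BPP}$. Given $T$ and $k$, draw $L=24k(n^2m+k+3)$ independent uniform tuples from $\{1,\dots,n^2\}^n$. Each tuple selects a sequence of length $n$ from any $\zeta\in Z^{n^2}$. Ask the NP question whether there is a $\zeta$ for which at least $L/(4k)$ of the selected sequences lie in $T$. Answer it with error probability at most $1/(20k)$. Reject $z$ if $z\in T$ and the answer is no.

If $u(T)\le1/k$, item 1 is immediate. If $u(T)>1/k$, Lemma 1 gives a $\zeta$ with $P_\zeta^n(T)>1/(2k)$. By the Chernoff bound, the correct answer is then no with probability at most $e^{-L/(16k)}\le1/(20k)$. So item 1 holds again.

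If $u(T)\le1/(8k)$, the Chernoff and union bounds show that the correct answer is yes with probability at most $2^{n^2m}e^{-L/(24k)}\le1/(20k)$. This gives item 2 with $C=8$. ∎

**Remark 3** If $T$ is available only through membership queries, no complexity assumption is needed. Fix a large $n$ and let $m$ grow. Choose a random set $D\subseteq Z$ of size $n^3$, draw $z$ uniformly from $D^n$, and let $T_D$ consist of the sequences of $n$ distinct elements of $D$. Polynomially many queries find a new element of $D$ only with exponentially small probability. So the algorithm behaves almost identically with $T_D$ and with $T_{\{z_1,\dots,z_n\}}$. For $k=4$ it must usually accept in the first case and usually reject in the second.

### 4.2 UNIVERSAL TESTS

Theorem 3 does not exclude a polynomially universal test, because the polynomial in (1) may depend on the competitor. Here the relevant notion comes from proof complexity.

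A *refuter* is a deterministic algorithm that halts exactly on the unsatisfiable formulas. A refuter $O$ is *optimal* if for every refuter $M$ there is a polynomial $p$ such that
$$\operatorname{time}_O(\phi)\le p\bigl(|\phi|+\operatorname{time}_M(\phi)\bigr)$$
for all unsatisfiable $\phi$. Krajíček and Pudlák [13] (1989) proved that an optimal refuter exists if and only if there is a *p-optimal* propositional proof system, one into which the proofs of any other system can be translated in polynomial time.

We also consider a requirement that looks much weaker than universality. A *detectable alternative* is a sequence of exchangeable distributions $R_s$, samplable in time polynomial in $s$, for which there are sets $T_s$, constructible in time polynomial in $s$, with
$$R_s(T_s)\ge0.99,\qquad u(T_s)\le2^{-s}.$$
An iid test $A$ *detects* it if there is a polynomial $p$ such that, for all large $s$ and $z$ drawn from $R_s$, $A(z,4)$ halts within $p(s)$ steps with probability at least $1/2$. Thus we ask for two bits of evidence where another efficient test finds $s$ bits.

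We use the hypothesis prBPP = prP in the following equivalent form: the acceptance probability of a circuit on uniformly random inputs can be estimated to within $\epsilon$ deterministically, in time polynomial in its size and $1/\epsilon$. It holds if some problem in E requires circuits of exponential size (Impagliazzo and Wigderson [9], 1997).

**Theorem 4** *Suppose $\mathrm{prBPP}=\mathrm{prP}$. The following are equivalent:*

- *(a) there is a polynomially universal test for the iid model;*
- *(b) there is a computably enumerable family of iid tests such that every detectable alternative is detected by one of them;*
- *(c) there is an optimal refuter (equivalently, a p-optimal propositional proof system).*

*Proof.* Call a sequence $\phi_1,\phi_2,\dots$ of unsatisfiable formulas *uniform* if $\phi_s$ is computable in time polynomial in $s$. We add a fourth statement:

- (d) there is a refuter $O$ that, for every uniform sequence, halts on $\phi_s$ in time polynomial in $s$.

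We prove (a)⇒(b)⇒(d)⇒(a), and then the standard equivalence of (c) and (d).

*(a)⇒(b).* Let $A$ be polynomially universal and consider a detectable alternative. Define $B(z,k)$ to try in turn all $s$ with $2^s\ge2k$, halting if $z\in T_s$. The numbers $2^{-s}$ over these $s$ sum to at most $1/k$, so $B$ is an iid test. Let $C$ be its constant in (1).

If $2^s\ge8C$ and $z\in T_s$, then $B(z,4C)$ halts in time polynomial in $s$. So, under $R_s$, $A(z,4)$ halts in polynomial time with probability at least $0.99\cdot0.8$. The family consisting of $A$ alone satisfies (b).

*(b)⇒(d).* Let $A_1,A_2,\dots$ enumerate the family. Let $\pi_i(\phi,s,t)$ be the probability that $A_i(z,4)$ halts within $t$ steps when $z$ is drawn from $R_{\phi,s}$.

On input $\phi$, thread $i$ goes through the pairs $(s,t)$ in increasing order of $s+t$. It estimates $\pi_i(\phi,s,t)$ deterministically to within $0.05$ and halts if the estimate exceeds $0.4$. The algorithm $O$ runs these threads in parallel, together with an exhaustive search that halts if $\phi$ is unsatisfiable.

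If $\phi$ is satisfiable, every $\pi_i(\phi,s,t)$ is at most $0.26$, and no thread halts. So $O$ is a refuter.

For a uniform sequence, the distributions $R_{\phi_s,s}$ form a detectable alternative. Hence there are an index $i$ and a polynomial $p$ with $\pi_i(\phi_s,s,p(s))\ge1/2$ for all large $s$. Thread $i$ then halts on $\phi_s$ in time polynomial in $s$.

*(d)⇒(a).* Fix a program $j$. Given a format $(n,m)$, integers $k,t$ and $\zeta\in Z^{n^2}$, put $\epsilon=1/(2^jk)$. Consider the probability that program $j$ halts on $(z,10\cdot2^jk)$ within $t$ steps when $z$ is drawn from $P_\zeta^n$. Estimate it deterministically to within $0.1\epsilon$, and call $(n,m,k,t,\zeta)$ a *violation* if the estimate exceeds $0.3\epsilon$.

By the Cook–Levin theorem we can construct a formula $\chi_{j,s}$ that is satisfiable exactly when there is a violation with $n,m,k,t\le s$. For fixed $j$ the construction takes time polynomial in $s$. These formulas have two properties.

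- If program $j$ is an iid test, all estimates are at most $0.2\epsilon$. So $\chi_{j,1},\chi_{j,2},\dots$ is a uniform sequence.
- If $\chi_{j,s}$ is unsatisfiable and $n,m,k,t\le s$, the estimated probability is at most $0.4\epsilon$ for every $\zeta$. By Lemma 1, program $j$ halts within $t$ steps with probability at most $0.8\epsilon$ under every $P^n$.

Define $A(z,k)$ by running the following threads in parallel. Thread $j$ runs program $j$ on $(z,10\cdot2^jk)$. If the program halts, after $\tau$ steps, the thread runs $O$ on $\chi_{j,n+m+k+\tau}$ and halts if $O$ does.

To see that $A$ is an iid test, fix the format, $k$ and $P$. Let $S$ be the set of $t$ for which $\chi_{j,n+m+k+t}$ is unsatisfiable. Thread $j$ halts only if $\tau\in S$. By the second property,
$$\Pr\{\tau\in S\}\le\sup_{t\in S}\Pr\{\tau\le t\}\le\frac1{2^jk},$$
where an empty supremum is $0$. Summing over $j$ gives at most $1/k$.

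If program $j$ is an iid test, the first property and (d) show that the call to $O$ takes time polynomial in $n+m+k+\tau$. This gives (1) with $C=10\cdot2^j$.

*(c)⇒(d).* Given a uniform sequence, consider the refuter that compares its input with $\phi_1,\phi_2,\dots$ while also performing an exhaustive search. It halts on $\phi_s$ in time polynomial in $s$. Therefore so does an optimal refuter.

*(d)⇒(c).* Let $\sigma_{j,s}$ be the Cook–Levin formula that is satisfiable exactly when deterministic program $j$ halts within $s$ steps on some satisfiable formula of length at most $s$. On input $\phi$, thread $j$ runs program $j$. If it halts after $t$ steps, the thread runs $O$ on $\sigma_{j,|\phi|+t}$ and halts if $O$ does.

No thread halts on a satisfiable $\phi$. If program $j$ is a refuter, the sequence $\sigma_{j,1},\sigma_{j,2},\dots$ is uniform, so thread $j$ halts in time polynomial in $|\phi|+t$. Running the threads in parallel gives an optimal refuter. ∎

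**Corollary 1** *Suppose that $\mathrm{prBPP}=\mathrm{prP}$, that there is no p-optimal propositional proof system, and that ZFC is consistent. Then some detectable alternative is not detected by any algorithm that ZFC proves to be an iid test.*

*Proof.* If an algorithm is not an iid test, a finite calculation with some format, level, running time and rational $P$ shows this. So a consistent ZFC proves only genuine tests to be tests. These form a computably enumerable family, and (b) fails. ∎

## 5 SHORT EXAMPLES

For a fixed finite sample space the iid model has a wrapper. There are only polynomially many distributions $P_\zeta$ in Lemma 1, and the probability of $T$ under each can be estimated by sampling. One might therefore attribute our results to the length of the shares. We now show that a sample space of size at most $n^2$ suffices. The idea of revealing individual wires of a computation on shares comes from zero-knowledge proofs and private circuits (Kilian et al [12], 1997; Ishai et al [11], 2003).

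**Theorem 5** *There is a reduction whose formats satisfy $m\le2\log n$. Consequently, Theorems 3 and 4 remain true when only such formats are allowed.*

*Proof.* Put $h=|\phi|+s+h_0$, where $h_0$ is a sufficiently large constant, and use Lemma 2 with $2h$ in place of $n$.

Build a Boolean circuit of fan-in 2 whose inputs encode shares at the points $1,\dots,2h+1$. For each pair of shares, let it have a separate subcircuit checking that the pair is well formed and consistent. Let $\ell$ be the number of *wires*, meaning inputs and gates; it is polynomial in $h$. Each wire depends on at most two shares.

Impose the *constraints* that every gate is evaluated correctly and every subcircuit outputs 1. Each constraint involves at most three wires. If $\phi$ is unsatisfiable, Lemma 2 shows that every assignment of bits to the wires violates a constraint.

Put $\gamma=1/(128\ell^3)$ and $n=40h/\gamma^2$. An example is a triple $(j,v,b)$, consisting of an index $j\in\{1,\dots,n\}$, a wire $v$ and a bit $b$. It takes at most $2\log n$ bits.

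*The distribution.* Draw $n$ independent uniform pairs $(j_i,v_i)$. If some index occurs more than $h$ times, which we call *overflow*, set all bits to 0. Otherwise the wires drawn with any one index depend on at most $2h$ shares. Independently for each index, complete the points of these shares canonically to a set of size $2h$, run the simulator, and let the bits $b_i$ be the resulting values of the wires. This defines an exchangeable distribution $R$.

Overflow has probability at most $n/h!$. Since $n$ is polynomial in $h$, this is as small as we wish for large $h_0$.

If $\phi$ is satisfiable, take an independent random family from Lemma 2 for each index $j$, and let $\omega_j(v)$ be the value it gives to wire $v$. Let $P$ be uniform on the triples $(j,v,\omega_j(v))$. Outside overflow, the expectation of $P^n$ coincides with $R$. So their distance is at most $0.01$.

*The set.* Give a score in $[0,2]$ to each index that occurs exactly three times. It is the fraction of the three pairs of its examples that have equal wires, plus 1 if its examples exhibit a violated constraint. Let $T$ consist of the well-formed sequences in which at least $n/20$ indices receive scores and the average score is at most $1/\ell+\gamma$.

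Under $R$, the expected number of scored indices is asymptotic to $n/(6e)>n/20$, and changing one $j_i$ changes this number by at most 2. By the bounded differences inequality it is at least $n/20$ with probability tending to 1. Outside overflow no constraint is violated, because simulated shares are consistent. Given the indices, the fractions of equal pairs are independent with mean $1/\ell$. Hoeffding's inequality now gives $R(T)\ge0.99$ for large $h_0$.

Suppose $\phi$ is unsatisfiable. We claim that three independent draws from any distribution of $(v,b)$ have expected score at least $1/\ell+2\gamma$. Let $q_v$ be the probability of wire $v$. The expected fraction of equal pairs is
$$\sum_vq_v^2=\frac1\ell+\sum_v\Bigl(q_v-\frac1\ell\Bigr)^2 .$$
If some $q_v<1/(2\ell)$, the last sum is at least $1/(4\ell^2)\ge2\gamma$. Otherwise assign to each wire its more probable bit. Each resulting pair $(v,b)$ has probability at least $1/(4\ell)$. This assignment violates a constraint, and three draws exhibit the violation with probability at least $(4\ell)^{-3}=2\gamma$. This proves the claim.

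Under any $P^n$, condition on the examples being well formed and on their indices. The scores are then independent, and the claim applies to each. Hoeffding's inequality gives
$$u(T)\le\exp(-n\gamma^2/40)=e^{-h}\le2^{-s}.$$
The proofs of Theorems 3 and 4 used Theorem 2 only through the existence of a reduction, so the last assertion follows. ∎

## 6 PREDICTION

In prediction the true data are assumed to be iid, and tests are applied only to their completions by possible labels. It is natural to require universality on these completions alone.

Let each example be a pair $(x,y)$ of binary strings, an object and a label, whose lengths are part of the format. Write $z^y$ for the sequence $z$ with its last label replaced by $y$. A test defines a predictor, which excludes $y$ when $z^y$ is rejected.

We say that an iid test $A$ is *universal for prediction* if for every iid test $B$ and $\delta>0$ there are $C$ and $p$ with the following property. For every format, $k$ and $P$, with $P^n$-probability at least $1-\delta$, implication (1) holds for all completions $z^y$ and all $t$.

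**Theorem 6**

1. *For labels of any fixed length, the test of Theorem 1 is universal for prediction.*
2. *Suppose $\mathrm{prBPP}=\mathrm{prP}$. For labels of unrestricted length, a test universal for prediction exists if and only if there is a p-optimal propositional proof system.*

Item 1 is the argument of Nouretdinov et al [17] (2003) and Vovk [21] (2025), combined with Theorem 1.

*Proof.* 1. Let $Y$ be the label set and $K=\lceil e|Y|/\delta\rceil$. Let $j$ be a program that runs $B(z,Kk)$ on input $(z,k)$. Put $\epsilon=1/(10\cdot2^jk)$, and let $g(z)$ be the probability that program $j$ halts on a random permutation of $z$, with second argument $1/\epsilon$. The function $g$ is symmetric, and $\int g\,dQ^n\le\epsilon/K$ for every $Q$.

Fix $y$, and let $Q$ be obtained from $P$ by overwriting the label with $y$ with probability $1/n$. Exactly one of $n$ labels is overwritten with probability at least $1/e$. Hence
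$$\int g(z^y)\,P^n(dz)\le e\epsilon/K .$$
By Markov's inequality and the union bound, with probability at least $1-\delta$ we have $g(z^y)\le\epsilon$ for all $y$. This is the bound on permuted copies used in the proof of Theorem 1. So (1) holds on all completions, with $C=10\cdot2^jK$.

2\. The "if" part follows from Theorem 4. For the converse, let $A$ be universal for prediction. We prove statement (d), using empty objects.

Given $\phi$ and $s$, take $R$ and $T$ from Theorem 2 with $n=s+100$. Write a share as $(a,\sigma)$, where $\sigma\in F^d$ lists its coordinates other than the point. Draw shares $(a_i,\sigma_i)$ from $R$, and independently a uniformly random polynomial $H$ of degree less than $n$ with coefficients in $F^d$. Let $R'$ be the distribution of the sequence of $n+1$ labels
$$(a_1,\sigma_1+H(a_1)),\ \dots,\ (a_n,\sigma_n+H(a_n)),\ H,$$
encoded as strings of equal length. Let $T'$ consist of the sequences whose last element is such a polynomial and whose first $n$ elements, after its values are subtracted, form a sequence in $T$. Then $R'(T')\ge0.99$. Put $k=11(n+1)$.

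If $\phi$ is satisfiable, $R'$ is a mixture of distributions of the form $Q^n\times\delta_H$, where $\delta_H$ is the point mass at $H$. Moreover,
$$Q^n\times\delta_H\le e(n+1)\Bigl(\tfrac n{n+1}Q+\tfrac1{n+1}\delta_H\Bigr)^{n+1}.$$
So under $R'$ the test $A(z,k)$ halts with probability at most $e/11<1/4$.

If $\phi$ is unsatisfiable, conditioning on the last element shows that $u(T')\le2^{-s}$. When the $a_i$ are distinct, the values $H(a_i)$ are independent and uniform. So the distribution of the first $n$ elements under $R'$ is within distance $0.01$ of that of an iid uniform sample from $F^*\times F^d$.

Now take a uniform sequence $\phi_s$, and build $B$ from the corresponding sets $T'$ as in the proof of (a)⇒(b). Apply the definition of universality for prediction with $\delta=0.01$. The event that (1) holds for all completions depends only on the first $n$ elements, so its $R'$-probability is at least $0.98$. For large $s$ we have $2^s\ge2Ck$. Therefore $A(z,k)$ halts in time polynomial in $s$ with probability at least $0.97\cdot0.8>1/2$.

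The construction in the proof of (b)⇒(d), with $R'$ and $k$ in place of $R_{\phi,s}$ and $4$, now gives (d). ∎

## 7 CONCLUSION

With unlimited computation, the iid and exchangeability models both have universal tests. When running time is counted, the situation is as follows:

- for exchangeability, and for prediction with a fixed finite label set, efficient universality is attained by permutation tests;
- for the iid model, a general analogue of the permutation test exists exactly when NP ⊆ BPP;
- given derandomization, an efficient universal iid test exists exactly when a p-optimal proof system does, and the same is true of prediction with labels of unrestricted length.

The reason is that rejecting a configuration asserts that no distribution of a single example explains it, and this assertion can express the unsatisfiability of any formula.

These results limit general methods, and they leave room for useful particular tests such as those of [8]. Our hard distributions are artificial, and it would be interesting to know whether the same difficulty arises for sources met in practice. It is also open whether the derandomization hypothesis can be removed from Theorem 4.
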